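# Minimax Rates for Linear Contextual Bandits with Unknown Constraints through Quantile Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear contextual bandits are a standard model for repeated decisions, and in many applications each decision must also meet requirements that can only be learned from noisy feedback. The usual solution estimates the constraints optimistically. Its bound on regret and violation is $\tilde O(d\sqrt T)$ in dimension $d$, even with two actions per round, where the unconstrained rate is $\tilde\Theta(\sqrt{dT})$. We close this gap for action sets that may depend on past feedback. With $K$ actions, $c$ constraints and $T\ge 256d^2$ rounds, the minimax value of the larger of regret and violation, both counted without cancellation, is

$$\tilde\Theta\Big(\min\Big\{d\sqrt T,\ \big(c\min\{K,d\}\,d^2T^3\big)^{1/5}\Big\}\Big).$$

The $T^{3/5}$ regime is attained by a new algorithm, **QUOTA**. The lower bound holds even when the reward and a strictly safe action are known. It shows that, over long horizons, one unknown constraint costs a full factor of $\sqrt d$.

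## 1 INTRODUCTION

Many sequential decisions are made from a short menu that changes from round to round. A clinician chooses among the treatments available to the current patient, and a laboratory chooses among the compounds that can be made this week. Each choice has to respect limits, such as a bound on toxicity, whose dependence on the action is unknown. A harmful choice is not repaired by a later cautious one, so errors should not cancel across rounds. The menus also react to earlier outcomes, since referrals and candidate lists follow past results. These features lead to linear contextual bandits with per-round constraints and adaptive menus.

Without constraints, this model is well understood. Optimism gives regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011), and small menus allow better rates (Chu et al., 2011; Foster and Rakhlin, 2020). For adaptive menus of size $K\le d$, the optimal order is $K^{1/4}\sqrt{dT}$ up to logarithms (Jin, 2026). With constraints, maximizing an upper confidence bound over an optimistic feasible set gives $\tilde O(d\sqrt T)$ for both regret and violation (Xu et al., 2023; Gangrade et al., 2024). To our knowledge, no better bound was known for small adaptive menus, and no lower bound separated their minimax rate from the unconstrained one.

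This paper makes three **contributions**.

1. We design an algorithm that follows only the most optimistic fraction of a pool of corrected least-squares estimators. For a tunable $\kappa$, its violation is $\tilde O(\kappa\sqrt{dT})$ and its regret is $\tilde O(\kappa\sqrt{dT}+c\min\{K,d\}T/\kappa^4)$.

2. We prove a matching lower bound on the trade-off between regret and violation.

3. We obtain the minimax rate in $d$, $T$, $K$ and $c$, up to logarithms. With two actions and one constraint, it is $d^{2/5}T^{3/5}$ for $d^2\lesssim T\le d^6$ and $d\sqrt T$ afterwards.

## 2 RELATED WORK

**Optimism under unknown constraints.** Chen et al. (2022) and Gangrade et al. (2024) studied multi-armed and linear bandits that are optimistic about both reward and safety, under the cancellation-free criteria used here. Xu et al. (2023) analyzed optimistic feasible sets for kernel models, and Li et al. (2024) did so for Gaussian processes with several objectives. We use this selection rule, together with the observation that the violation of the selected action is at most its confidence width. Pessimistic methods (Amani et al., 2019; Pacchiano et al., 2021) avoid violation by expanding from known safe actions or mixing with them. That approach is unavailable when the menu is arbitrary and the constraint applies to the action actually played.

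**Constrained contextual bandits.** Regression-based methods handle constraints on cumulative costs (Slivkins et al., 2023; Sarkar and Sinha, 2026). Pandit et al. (2026) removed cancellation across rounds under a Slater condition, with feasibility measured in expectation over a randomized action. In these formulations a safe action can offset an unsafe one, either across rounds or within a mixture. Our criterion permits neither.

**Adaptive menus and adaptive designs.** The closest work is Jin (2026), which treats the unconstrained problem. For $T\ge d^2$ it proves lower bounds of order $K^{1/4}\sqrt{dT}$ when $K\le d$, and at least $d^{3/4}\sqrt T$ when $K\ge d$. Lattimore (2023) and Hu and Simchi-Levi (2026) showed that adaptive sampling can inflate least-squares confidence intervals. Our lower bound concerns the decisions of an arbitrary algorithm. It correlates an action with the current estimation error, as is done with queries in adaptive data analysis (Wang et al., 2016).

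**Online learning techniques.** Indexing experts by the rounds in which a base learner is corrected is due to Ben-David et al. (2009). Our aggregation follows EXP4 (Auer et al., 2002), with the linear estimator of Dani et al. (2007) and a second-order update in the spirit of Cesa-Bianchi et al. (2007) and Catoni (2012). Bonuses for optimistic hypotheses appear in Zhang (2022) and in work on apple tasting (Chase and Mehalel, 2024), a problem introduced by Helmbold et al. (2000). Our trimming step is a form of outlier removal (Dunagan and Vempala, 2004).

## 3 PRELIMINARIES

### 3.1 Problem Statement

We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\|x\|_G^2=x^\top Gx$. Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(cdKT)$. Ties are broken by a fixed rule.

Fix $K,T\ge2$ and $c\ge1$. The unknown vectors $\theta_0,\dots,\theta_c$ lie in the unit ball of $\mathbb R^d$. An action $a$ has reward $f(a)=\langle\theta_0,a\rangle$. It is *feasible* if $g_j(a)=\langle\theta_j,a\rangle\ge0$ for all $j\in[c]$.

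In round $t\in[T]$, the environment presents a menu $A_t$ of at most $K$ vectors in the unit ball, at least one of which is feasible. The learner picks $x_t\in A_t$ and observes

$$y_{t,j}=\langle\theta_j,x_t\rangle+\xi_{t,j},\qquad j=0,\dots,c.$$

Each $\xi_{t,j}$ is centered and 1-sub-Gaussian, conditionally on everything that precedes the feedback of round $t$.

An *environment* consists of the parameters, the noise law and a rule for generating menus. As in Abbasi-Yadkori et al. (2011), the menus are arbitrary: the rule may be randomized and may depend on the parameters and on all past actions and feedback.

Let $\mathrm{OPT}_t$ be the largest reward of a feasible action in $A_t$. The *simple regret* and *simple violation* are

$$r_t=[\mathrm{OPT}_t-f(x_t)]^+,\qquad v_t=\max_{j\in[c]}[-g_j(x_t)]^+ .$$

For a given algorithm, the worst-case *cumulative regret* and *cumulative violation* are

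$$\mathcal R_T=\sup\mathbb E\sum_{t=1}^T r_t,\qquad \mathcal V_T=\sup\mathbb E\sum_{t=1}^T v_t,$$

with each supremum taken over environments.

### 3.2 Optimistic Constraint Estimation

Throughout, let

$$m=c+1,\qquad \Gamma=d\log(1+T),\qquad D=\min\{K,\Gamma\},\qquad G_t=I+\sum_{s<t}x_sx_s^\top .$$

For a multiplier $\kappa>0$, the *width* of an action is $w_t(a)=\kappa\|a\|_{G_t^{-1}}$. Given estimates $\hat\theta_0,\dots,\hat\theta_c$, the optimistic rule solves

$$\max_{a\in A_t}\ \langle\hat\theta_0,a\rangle+w_t(a)\quad\text{s.t.}\quad\langle\hat\theta_j,a\rangle+w_t(a)\ge0\ \ \forall j\in[c].\tag{1}$$

If no action qualifies, it returns the first action with value $-1$. The following guarantee is standard (Xu et al., 2023; Gangrade et al., 2024). Appendix B.1 checks it for changing menus.

**Lemma 1** (Optimistic baseline). *Playing (1) with the ridge estimates $G_t^{-1}\sum_{s<t}x_sy_{s,j}$ and $\kappa=1+\sqrt{\Gamma+2\log(mT)}$ gives*

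$$\max\{\mathcal R_T,\mathcal V_T\}\le4\kappa\sqrt{\Gamma T}+2=\tilde O(d\sqrt T).$$

## 4 METHOD

To improve on Lemma 1 we use a multiplier $\kappa$ smaller than $\sqrt\Gamma$. The ridge intervals can then fail. A failure is expensive, because a tiny error in a constraint can exclude the best action and cost constant regret.

We handle this with **Qu**antile **O**ptimism with **T**racks and **A**udits (**QUOTA**). Someone who knew the parameters could keep the narrow intervals valid by correcting the ridge estimates about $m\Gamma/\kappa^2$ times. **QUOTA** keeps weights on all possible lists of corrections and follows those that promise the most reward. Its parameters are

$$\Delta=\kappa\sqrt{\Gamma/T},\qquad \eta=\frac{\Delta}{240D},\qquad \Lambda=720\,mD\log(4mKT),\qquad q=\frac{\Lambda}{\kappa^4}.$$

**Corrected estimators.** Each list of corrections defines an estimator that the learner can simulate.

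**Definition 4.1** (Track). A *track* $\pi$ is a finite word whose letters are tuples $(t,i,j,\epsilon)\in[T]\times[K]\times\{0,\dots,c\}\times\{\pm1\}$. It holds estimates $\hat\theta^\pi_0,\dots,\hat\theta^\pi_c$, initially zero. When $A_t$ is revealed, it processes its letters with first entry $t$, in order, by

$$\hat\theta_j^\pi\leftarrow\hat\theta_j^\pi+\epsilon\kappa\,G_t^{-1}a/\|a\|_{G_t^{-1}},\tag{2}$$

where $a$ is the $i$-th action of $A_t$. The letter is skipped if that action is absent or zero. After the feedback arrives, the track updates every $j$ by

$$\hat\theta_j^\pi\leftarrow\hat\theta_j^\pi+G_{t+1}^{-1}x_t\big(y_{t,j}-\langle\hat\theta_j^\pi,x_t\rangle\big).\tag{3}$$

The alphabet has $2mKT$ letters, so $\omega_1(\pi)=\frac12(4mKT)^{-|\pi|}$ is a probability distribution on tracks. The learner maintains *proposal weights* $\omega_t$ and *audit weights* $\omega'_t$, both starting at $\omega_1$. To *update a distribution with gains* $\phi(\pi)$ means to multiply it by $1+\phi(\pi)+\phi(\pi)^2$ and normalize.

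**Quantile optimism.** After its corrections, each track solves (1) with its own estimates. Let $a_t^\pi$ be the resulting action, and let $u_t^\pi$ be the resulting value clipped to $[-1,1]$.

**Definition 4.2** (Optimistic quantile). The *target* is $U_t=\sup\{u:\omega_t\{\pi:u_t^\pi\ge u\}\ge q\}$. Set $\alpha_t(\pi)=1$ if $u_t^\pi>U_t$ and $\alpha_t(\pi)=0$ if $u_t^\pi<U_t$. Tracks with $u_t^\pi=U_t$ share one value in $[0,1]$, chosen so that $\sum_\pi\omega_t(\pi)\alpha_t(\pi)=q$. The induced distribution on the menu is

$$Q_t(a)=\frac1q\sum_{\pi:\,a_t^\pi=a}\omega_t(\pi)\alpha_t(\pi).$$

**Trimming.** To control the variance of our estimates, we remove actions of high leverage. Start with $S=\operatorname{supp}Q_t$. While some $a\in S$ satisfies

$$a^\top\Big(I/T+\sum_{b\in S}Q_t(b)bb^\top\Big)^{-1}a>2D,\tag{4}$$

delete one such action. Call the final set $S_t$. Let $P_t=Q_t(\cdot\mid S_t)$ and $H_t=I/T+\sum_aP_t(a)aa^\top$.

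**Audits.** The selected tracks claim that their actions nearly reach the levels $b_{t,0}=U_t$ and $b_{t,j}=0$ for $j\in[c]$. Audits decide which claim to check. We add an index $\perp$, meaning "check nothing", for which $b_{t,\perp}$, $\theta_\perp$, $\hat\theta^\pi_\perp$ and $y_{t,\perp}$ are all zero. This option prevents cancellation across rounds.

Track $\pi$ audits action $a$ at the index

$$j_t^\pi(a)\in\arg\max_{j\in\{\perp,0,\dots,c\}}\big(b_{t,j}-\langle\hat\theta_j^\pi,a\rangle\big).$$

Let $\nu_t(j\mid a)=\omega'_t\{\pi:j_t^\pi(a)=j\}$. After the feedback, each $a\in S_t$ receives the score

$$\hat s_t(a)=2\min\{w_t(a),1\}-\sum_j\nu_t(j\mid a)\big(b_{t,j}-y_{t,j}\,a^\top H_t^{-1}x_t\big).\tag{5}$$

Finally, set $X_t(a)=4\Delta+\hat s_t(a)/Q_t(S_t)$ for $a\in S_t$, and $X_t(a)=4\Delta$ otherwise. The bonus $4\Delta$ rewards a selected track whose claims are correct.

**Algorithm 1** Quantile Optimism with Tracks and Audits (**QUOTA**)

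For $t=1,\dots,T$:

1. Observe $A_t$ and apply the corrections (2).
2. Compute the proposals, the target $U_t$, the distribution $Q_t$ and the audits.
3. Trim by (4), play $x_t\sim P_t$ and observe the feedback.
4. Update $\omega_t$ with gains $\phi_t(\pi)=\eta\,\alpha_t(\pi)X_t(a_t^\pi)$.
5. Update $\omega'_t$ with gains $\phi'_t(\pi)=\Delta(b_{t,j}-y_{t,j})$, where $j=j_t^\pi(x_t)$.
6. Apply (3) to every track.

## 5 THEORETICAL RESULTS

This section states the guarantees. Appendix B proves the upper bounds, and Appendix C proves the lower bound and the minimax rate.

### 5.1 Upper Bounds

**Regret and violation bound.** The multiplier $\kappa$ trades one criterion against the other.

**Theorem 1** (Guarantee for **QUOTA**). *If $\Lambda^{1/4}\le\kappa\le\sqrt\Gamma$, then Algorithm 1 satisfies*

$$\mathcal V_T\le26\kappa\sqrt{\Gamma T},\qquad \mathcal R_T\le26\kappa\sqrt{\Gamma T}+\frac{52\Lambda T}{\kappa^4}.$$

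*Remark.* The fourth power has two sources. About $m\Gamma/\kappa^2$ corrections are needed, and recognizing one from feedback takes about $D/\Delta^2=DT/(\kappa^2\Gamma)$ rounds.

*Remark.* The dimension enters the proof only through the log-determinant bound (6). The theorem therefore also holds for kernel features, with any $\Gamma\ge1$ for which (6) holds over those features.

### 5.2 Lower Bounds

**Trade-off bound.** No algorithm has a better dependence on $\kappa$.

**Theorem 2** (Regret–violation lower bound). *There are absolute constants $d_0$ and $\varepsilon_0>0$ with the following property. If $d\ge d_0$ and $T\ge256d^2$, then every algorithm with $\mathcal V_T\le\varepsilon_0d\sqrt T$ satisfies*

$$\mathcal R_T\ge\varepsilon_0\min\Big\{T,\ \frac{c\,\min\{K,d/\log d\}\,d^2T^3}{\mathcal V_T^4}\Big\}.$$

*This holds with independent standard Gaussian noise, a known reward vector, and a known action in every menu that satisfies all constraints with margin $1/4$.*

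**Minimax rate.** The two theorems and Lemma 1 determine the value of the problem.

**Corollary 1** (Minimax rate). *For $d\ge d_0$, $T\ge256d^2$, $K\ge2$ and $c\ge1$,*

$$\inf_{\text{algorithms}}\max\{\mathcal R_T,\mathcal V_T\}=\tilde\Theta\Big(\min\Big\{d\sqrt T,\ \big(c\min\{K,d\}\,d^2T^3\big)^{1/5}\Big\}\Big).$$

*Remark.* The two terms meet at $T=d^6/(c\min\{K,d\})^2$. Beyond this horizon, the optimistic baseline is optimal up to logarithms. At polynomially shorter horizons, **QUOTA** improves on its bound by a polynomial factor. In that range the optimal rate grows polynomially with the number of constraints, although all of them are observed in every round.

*Remark.* The theorems also match away from the balanced point. Suppose that

$$\Lambda^{1/4}\sqrt{\Gamma T}\le v\le\min\big\{(\Lambda\Gamma^2T^3)^{1/5},\ \varepsilon_0d\sqrt T/26\big\}.$$

Taking $\kappa=v/\sqrt{\Gamma T}$ shows that the least regret compatible with $\mathcal V_T\le26v$ is $\tilde\Theta(c\min\{K,d\}d^2T^3/v^4)$.

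## 6 CONCLUSION

We determined, up to logarithms, the minimax rate of linear contextual bandits with unknown per-round constraints and adaptive menus. The rate grows as $T^{3/5}$ before it reaches the $d\sqrt T$ bound of ordinary optimism. The result is statistical: **QUOTA** sums over countably many tracks, and we do not know whether its rate is attainable in polynomial time. The lower bound uses menus that react to past feedback, so it does not apply to menus fixed in advance.

## A SUPPLEMENTAL FACTS

**Elliptical potential.** Every finitely supported distribution $Q$ on the unit ball satisfies

$$\log\det\Big(I+T\sum_aQ(a)aa^\top\Big)\le\Gamma.\tag{6}$$

Put $\lambda_t=\|x_t\|^2_{G_t^{-1}}\le1$. Then $\sum_t\log(1+\lambda_t)=\log\det G_{T+1}\le\Gamma$. Moreover, $\|x_t\|^2_{G_{t+1}^{-1}}=\lambda_t/(1+\lambda_t)\le\log(1+\lambda_t)$ and $\lambda_t\le2\log(1+\lambda_t)$. With Cauchy–Schwarz, this gives

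$$\sum_t\|x_t\|^2_{G_{t+1}^{-1}}\le\Gamma,\qquad\sum_tw_t(x_t)\le2\kappa\sqrt{\Gamma T}=2\Delta T.\tag{7}$$

**Gaussian tails.** For $Z\sim\mathcal N(0,I_n)$ we have $\mathbb Ee^{\|Z\|^2/4}=2^{n/2}$. Hence

$$\mathbb P(\|Z\|^2>4n)\le2^{n/2}e^{-n}\le e^{-n/2}.\tag{8}$$

For $A\succeq0$, Lemma 1 of Laurent and Massart (2000) gives $\mathbb P(Z^\top AZ<\operatorname{tr}A-2\|A\|_F\sqrt x)\le e^{-x}$. In particular, if $0\preceq A\preceq I$ and $\operatorname{tr}A\ge n/2$, then

$$\mathbb P(Z^\top AZ<n/4)\le e^{-n/64}.\tag{9}$$

## B PROOFS OF THE UPPER BOUNDS

Call a set of estimates *accurate* in round $t$ if $|\langle\hat\theta_j-\theta_j,a\rangle|\le w_t(a)$ for all $j$ and all $a\in A_t$. With accurate estimates, every feasible action qualifies in (1). The solution $a$ and its clipped value $u$ then satisfy

$$\mathrm{OPT}_t\le u\le f(a)+2w_t(a),\qquad g_j(a)\ge-2w_t(a)\quad\forall j\in[c].\tag{10}$$

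### B.1 Proof of Lemma 1

Fix $j$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$ the ridge estimate satisfies

$$\|\hat\theta_j-\theta_j\|_{G_t}\le1+\sqrt{\log\det G_t+2\log(1/\delta)}$$

in every round. Take $\delta=1/(mT)$. With probability at least $1-1/T$, the estimates are then accurate in all rounds, and (10) gives $r_t,v_t\le2w_t(x_t)$. Sum using (7). Since $r_t,v_t\le2$ always, the failure event contributes at most 2. □

### B.2 Proof of Theorem 1

The proof rests on three lemmas. The first concerns a random track $\pi^*$, built as the interaction proceeds.

Start with the empty word. In round $t$, once $A_t$ is revealed, repeat the following until the estimates are accurate. Find $j$ and an action $a$, say the $i$-th, with $|\langle\hat\theta_j-\theta_j,a\rangle|>w_t(a)$. Append and apply the letter $(t,i,j,\epsilon)$ with $\epsilon=-\operatorname{sign}\langle\hat\theta_j-\theta_j,a\rangle$.

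Letters appended later have larger time stamps. Thus the estimates of the final word $\pi^*$ in round $t$ are determined before $x_t$ is drawn.

**Lemma 2** (A short accurate track). *The construction terminates in every round. If $\kappa^2\le\Gamma$, then*

$$\mathbb E\log\frac1{\omega_1(\pi^*)}\le L:=\frac{3m\Gamma\log(4mKT)}{\kappa^2}.$$

*Proof of Lemma 2.* Let $e_j=\hat\theta_j-\theta_j$, and consider the potential $\sum_{j=0}^c\|e_j\|_{G_t}^2$. It starts at no more than $m$. A correction changes it by

$$-2\kappa\frac{|\langle e_j,a\rangle|}{\|a\|_{G_t^{-1}}}+\kappa^2<-\kappa^2,$$

so each round has finitely many corrections.

The update (3) replaces $e_j$ by $e_j'=G_{t+1}^{-1}(G_te_j+x_t\xi_{t,j})$. The noise has conditional mean zero and variance at most one. Taking expectation over it gives

$$\mathbb E\|e_j'\|^2_{G_{t+1}}\le e_j^\top G_tG_{t+1}^{-1}G_te_j+\|x_t\|^2_{G_{t+1}^{-1}}\le\|e_j\|_{G_t}^2+\|x_t\|^2_{G_{t+1}^{-1}}.$$

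The potential is nonnegative, so (7) yields $\kappa^2\,\mathbb E|\pi^*|\le m(1+\Gamma)\le2m\Gamma$. Finally, $\log(1/\omega_1(\pi^*))=\log2+|\pi^*|\log(4mKT)$, and $\log2\le L/3$. □

**Lemma 3** (Trimming). *We have $Q_t(S_t)\ge1/2$, and $\|a\|^2_{H_t^{-1}}\le2D$ for all $a\in S_t$.*

*Proof of Lemma 3.* When $a$ is deleted, let $\beta_a$ be $Q_t(a)$ times the left side of (4). Then $2DQ_t(a)<\beta_a<1$. The deletion lowers $\log\det(I+T\sum_{b\in S}Q_t(b)bb^\top)$ by $-\log(1-\beta_a)\ge\beta_a$.

By (6), $\sum_a\beta_a\le\Gamma$. Also $\sum_a\beta_a\le K$. Hence the deleted mass is at most $D/(2D)=1/2$. The second claim follows from the stopping rule, because $P_t\ge Q_t$ on $S_t$. □

**Lemma 4** (Second-order weights). *Let $\omega_1$ be updated successively with bounded gain functions $\phi_1,\dots,\phi_T$. For every track $\pi$,*

$$\sum_t\big(\phi_t(\pi)-\phi_t(\pi)^2\big)\le\log\frac1{\omega_1(\pi)}+\sum_t\sum_{\pi'}\omega_t(\pi')\big(\phi_t(\pi')+\phi_t(\pi')^2\big).$$

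*Proof of Lemma 4.* We have $\log(1+x+x^2)\ge x-x^2$ for all real $x$. For $x\le1$ this follows from $e^x\le1+x+x^2$, and for $x>1$ the right side is negative. The logarithm of the normalizer in round $t$ is at most $\sum_{\pi'}\omega_t(\pi')(\phi_t(\pi')+\phi_t(\pi')^2)$. Expanding $\log\omega_{T+1}(\pi)\le0$ gives the claim. □

Lemma 4 holds on every sample path, so it applies to the random track $\pi^*$.

*Proof of Theorem 1.* The bounds are trivial if $\Delta>1$, so assume $\Delta\le1$. The hypotheses give $q\le1$ and $\kappa\ge2$. The parameters satisfy $L=\eta q\Delta T$.

Let $\mathbb E_t$ denote expectation given everything before the draw of $x_t$. Put $\alpha_t^*=\alpha_t(\pi^*)$ and $a_t^*=a_t^{\pi^*}$. Both are fixed under $\mathbb E_t$, as are the audits of $\pi^*$, because they depend on the track only through its current estimates. Define

$$h_{t,j}(a)=b_{t,j}-\langle\theta_j,a\rangle,\qquad h_t(a)=\max_{j\in\{\perp,0,\dots,c\}}h_{t,j}(a)\in[0,2],$$

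$$\bar h_t(a)=\sum_j\nu_t(j\mid a)h_{t,j}(a),\qquad s_t(a)=2\min\{w_t(a),1\}-\bar h_t(a).$$

*Step 1: moments of the scores.* Fix $a\in S_t$, and let $\bar\theta=\sum_j\nu_t(j\mid a)\theta_j$, so that $\|\bar\theta\|\le1$. Since $\mathbb E_t[x_tx_t^\top]=H_t-I/T$ and $H_t\succeq I/T$, Lemma 3 gives

$$|\mathbb E_t\hat s_t(a)-s_t(a)|=\frac{|a^\top H_t^{-1}\bar\theta|}{T}\le\sqrt{\frac{2D}{T}}\le\Delta.\tag{11}$$

Given $x_t$, any convex combination of the $y_{t,j}$ has second moment at most 2. Also $\mathbb E_t(a^\top H_t^{-1}x_t)^2\le2D$. The terms of (5) that do not involve the feedback sum to at most 3 in absolute value. Therefore $\mathbb E_t\hat s_t(a)^2\le18+8D\le26D$. For every $a\in A_t$, it follows that

$$\eta\,\mathbb E_tX_t(a)^2\le\eta\,(32+8\cdot26D)\le\Delta.\tag{12}$$

*Step 2: the proposal weights.* If $\alpha_t^*>0$, then $U_t\le u_t^{\pi^*}$. By (10), $h_t(a_t^*)\le2\min\{w_t(a_t^*),1\}$, and so $s_t(a_t^*)\ge0$. Then (11) and Lemma 3 give $\mathbb E_tX_t(a_t^*)\ge2\Delta$, whether or not $a_t^*\in S_t$. By (12),

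$$\mathbb E_t\big[\phi_t(\pi^*)-\phi_t(\pi^*)^2\big]\ge\eta\Delta\,\alpha_t^*.$$

This also holds when $\alpha_t^*=0$. For the whole pool, the definition of $Q_t$ together with (11) and (12) gives

$$\sum_\pi\omega_t(\pi)\,\mathbb E_t\big[\phi_t(\pi)+\phi_t(\pi)^2\big]\le\eta q\Big(5\Delta+\sum_aP_t(a)\,\mathbb E_t\hat s_t(a)\Big)\le\eta q\big(6\Delta+\mathbb E_ts_t(x_t)\big).$$

Take expectations in Lemma 4, apply Lemma 2 and (7), and divide by $\eta q$. The result is

$$\frac\Delta q\,\mathbb E\sum_t\alpha_t^*+\mathbb E\sum_t\bar h_t(x_t)\le\frac L{\eta q}+6\Delta T+4\Delta T=11\Delta T.\tag{13}$$

*Step 3: the audit weights.* Given the past and $x_t$, the gain $\phi_t'(\pi)$ has mean $\Delta h_{t,j}(x_t)$ with $j=j_t^\pi(x_t)$. Its second moment is at most $5\Delta^2$. The $\omega_t'$-average of these means is $\Delta\bar h_t(x_t)$. Since $\pi^*$ is accurate, its mean is at least $\Delta(h_t(x_t)-2w_t(x_t))$.

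Lemmas 2 and 4, with (7) and $L/\Delta=\eta qT\le\Delta T$, now give

$$\mathbb E\sum_th_t(x_t)-\mathbb E\sum_t\bar h_t(x_t)\le\frac L\Delta+4\Delta T+10\Delta T\le15\Delta T.\tag{14}$$

*Step 4: conclusion.* Adding (13) and (14) yields

$$\frac\Delta q\,\mathbb E\sum_t\alpha_t^*+\mathbb E\sum_th_t(x_t)\le26\Delta T,$$

and both terms on the left are nonnegative. Since $v_t\le h_t(x_t)$, the violation bound follows.

If $\alpha_t^*<1$, then $\mathrm{OPT}_t\le u_t^{\pi^*}\le U_t$, so $r_t\le h_t(x_t)$. Otherwise $r_t\le2=2\alpha_t^*$. Hence $\mathbb E\sum_tr_t\le26\Delta T+52qT$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Construction

The environment runs in phases. Each phase repeats one menu, which contains a safe action and $k$ risky actions of higher reward. Usually all risky actions are slightly infeasible. With a small probability, one of them is aligned with the current estimation error, which makes it feasible without changing the distribution of the menu.

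Let $n=\lfloor d/2\rfloor-1$, so that $T\ge1024n^2$. Fix integers $k,c'$ and a real $\kappa>0$ with

$$1\le k\le k_{\max}:=\min\Big\{K-1,\Big\lfloor\frac n{\log n}\Big\rfloor\Big\},\qquad1\le c'\le c_{\max}:=\min\Big\{c,\binom n2\Big\},$$

$$C_0kc'\le\kappa^4\le n^2/4.\tag{15}$$

Here $C_0\ge1$ is an absolute constant, fixed in Lemma 7. In this appendix only, set

$$\sigma^2=\frac nT,\quad\rho=\frac\kappa{\sqrt n},\quad\Delta=\frac{\kappa\sigma}{32},\quad p=\frac{kc'}{160\kappa^4},\quad\ell=\Big\lfloor\frac k{10\kappa^2\sigma^2}\Big\rfloor,\quad N=\Big\lfloor\frac T\ell\Big\rfloor.$$

Then $\rho^2\le1/2$, $\Delta\le1/32$ and $1/(40n^2)\le p\le1/2$. Also $1\le\ell\le T$, which gives $N\ell\ge T/2$ and $N\le20\kappa^2n/k\le10n^2$.

**Parameters.** We work in $\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R\subseteq\mathbb R^d$. Choose distinct unit vectors $\psi_1,\dots,\psi_{c'}\in\mathbb R^n$, each a normalized sum of two different standard basis vectors. Their pairwise inner products lie in $[0,1/2]$. Draw independent $\vartheta_j\sim\mathcal N(0,\sigma^2I_n)$, and put

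$$\theta_0=(0,0,0,1),\qquad\theta_j=(\vartheta_j,-\psi_j/2,1/2,0)\quad(j\in[c']).$$

Any remaining constraints have $\theta_j=(0,0,1/2,0)$. The noise variables are independent standard Gaussians. The safe action $a_0=(0,0,1/2,0)$ has reward 0, and $g_j(a_0)=1/4$ for all $j$.

We first describe an ideal process that ignores the norm bounds. The learner is extended arbitrarily to menus outside the unit ball.

**Phases.** There are $N$ phases of $\ell$ rounds, and any leftover rounds offer only $a_0$. At the start of a phase, let $\mathcal F$ be generated by the learner's random seed, the past menus, actions and feedback, and the past values of the labels $(J,\iota)$ defined below. Lemma 5 shows inductively that, given $\mathcal F$, the $\vartheta_j$ are independent with laws $\mathcal N(\mu_j,\Sigma_j)$. The environment proceeds as follows.

1. It draws $J$ uniformly from $[c']$. Independently, it draws $\iota\in\{0,\dots,k\}$ with $\mathbb P(\iota=0)=1-p$ and $\mathbb P(\iota=i)=p/k$ for $i\in[k]$. We call $\iota\ne0$ a *hit* on constraint $J$.

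2. It computes $\zeta=\Sigma_J^{-1/2}(\vartheta_J-\mu_J)$. It draws fresh standard Gaussian vectors $Z'$ and $Z_i$ for $i\in\{0,\dots,k\}\setminus\{\iota\}$, and sets
$$Z_\iota=\rho\zeta+\sqrt{1-\rho^2}\,Z',\qquad W=\sqrt{1-\rho^2}\,\zeta-\rho Z'.$$

3. Throughout the phase it offers $a_0,\dots,a_k$, where for $l\in[k]$
$$a_l=\big(z_l,\ o_l\psi_J,\ \tfrac12,\ \tfrac14\big),\qquad z_l=\frac{Z_l}{4\sqrt n},\qquad o_l=\tfrac12+2\big(\langle\mu_J,z_l\rangle+\Delta\big).$$

Each risky action has reward $1/4$. Define

$$\zeta_i=\rho Z_i+\sqrt{1-\rho^2}\,W,\qquad B(x,x')=\frac{x^\top\Sigma_J^{1/2}x'}{\sigma\sqrt n}.$$

Then $\zeta=\zeta_\iota$, and

$$g_J(a_l)=\langle\vartheta_J-\mu_J,z_l\rangle-\Delta=\frac\sigma4B(\zeta_\iota,Z_l)-\Delta.\tag{16}$$

### C.2 Proof of Theorem 2

Four lemmas describe the ideal process.

**Lemma 5** (Posterior). *At the start of each phase, the $\vartheta_j$ are independent Gaussians given $\mathcal F$. Their means and covariances are functions of the past menus, actions, feedback and labels. If constraint $j$ has had $M_j$ hits, then*

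$$\sigma^{-2}I\preceq\Sigma_j^{-1}\preceq(1-\rho^2)^{-M_j}\Big(\sigma^{-2}I+\sum zz^\top\Big),$$

*where the sum runs over the first blocks $z$ of all actions played so far. Given $(\mathcal F,J,\iota)$, the vectors $W,Z_0,\dots,Z_k$ are independent standard Gaussians, independent of $(\vartheta_j)_{j\ne J}$.*

*Proof of Lemma 5.* Suppose the posterior has the stated form at the start of a phase, as it does initially. Then $\zeta$ is standard Gaussian, and $(Z_\iota,W)$ is an orthogonal transformation of $(\zeta,Z')$. This proves the last claim.

Given $(\mathcal F,J,\iota)$, observing the menu is equivalent to observing $Z_1,\dots,Z_k$. If $\iota=0$, these are independent of all parameters. If $\iota\ne0$, the identity $\zeta=\rho Z_\iota+\sqrt{1-\rho^2}W$ shows that the law of $\vartheta_J$ becomes

$$\mathcal N\big(\mu_J+\rho\Sigma_J^{1/2}Z_\iota,\ (1-\rho^2)\Sigma_J\big),$$

and the other laws are unchanged.

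Each action is a function of the seed and the observed history. Playing an action with first block $z$ reveals each $\langle\vartheta_j,z\rangle$ with independent unit Gaussian noise. This preserves the independent Gaussian form and adds $zz^\top$ to each precision matrix. The induction follows. □

Let $\mathcal L$ be the event that $\|\vartheta_j\|\le1/16$ for all $j\in[c']$ and that, in every phase, $\|\mu_J\|\le1/16$ and $\|Z_l\|^2\le4n$ for all $l\in[k]$.

**Lemma 6** (Norm bounds). *We have $\mathbb P(\mathcal L^c)\le21n^3e^{-n/2}$. On $\mathcal L$, all parameters and actions lie in the unit ball, and every risky action satisfies all constraints other than $J$.*

*Proof of Lemma 6.* Since $\mu_j=\mathbb E[\vartheta_j\mid\mathcal F]$, Jensen's inequality gives

$$\mathbb Ee^{\|\mu_j\|^2/(4\sigma^2)}\le\mathbb Ee^{\|\vartheta_j\|^2/(4\sigma^2)}=2^{n/2}.$$

Also $(1/16)^2/(4\sigma^2)\ge n$, and $J$ is independent of $\mathcal F$. As in (8), each condition defining $\mathcal L$ therefore fails with probability at most $e^{-n/2}$. There are $c'+N(k+1)\le21n^3$ conditions.

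On $\mathcal L$ we have $\|\theta_j\|\le1$, $\|z_l\|\le1/2$ and $o_l\in[3/8,5/8]$. Hence $\|a_l\|^2\le61/64$. For $j\ne J$, we get $g_j(a_l)\ge\frac14-\frac5{32}-\frac1{32}>0$. □

For a given phase, let $\mathcal E$ be the event that the following hold for all $l\in[k]$:

- (a) $\sqrt n/4\le B(Z_l,Z_l)\le4\sqrt n$.
- (b) $|B(Z_i,Z_l)|\le5\sqrt{\log n}$ for all $i\in\{0,\dots,k\}\setminus\{l\}$.
- (c) $|B(W,Z_l)|\le\kappa/16$ and $|B(\zeta_0,Z_l)|\le\kappa/16$.

On $\mathcal E$ we have $B(\zeta_l,Z_l)\ge\kappa/4-\kappa/16$. By (16), on $\mathcal E$,

$$\iota=0\ \Longrightarrow\ g_J(a_l)\le-\Delta/2\ \ \forall l\in[k],\qquad\qquad\iota\ne0\ \Longrightarrow\ g_J(a_\iota)\ge\Delta/2.\tag{17}$$

**Lemma 7** (Typical phases). *If $C_0$ and $d_0$ are large enough, then $\mathbb P(\mathcal E)\ge1/2$ in every phase.*

*Proof of Lemma 7.* We have $\mathbb EM_J\le pN/c'$. By Markov's inequality,

$$\mathbb P(M_J\rho^2>1/2)\le\frac{2\rho^2pN}{c'}\le\frac{40p\kappa^4}{kc'}=\frac14.$$

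Suppose that $M_J\rho^2\le1/2$ and that all earlier first blocks have norm at most $1/2$. Both conditions are determined by $(\mathcal F,J)$, and the second fails with probability at most $\mathbb P(\mathcal L^c)$. Then $(1-\rho^2)^{M_J}\ge1/2$, and Lemma 5 gives

$$\operatorname{tr}\Sigma_J^{-1}\le2(n/\sigma^2+T/4)\le4n/\sigma^2.$$

Convexity of $x\mapsto x^{-1/2}$ yields $\operatorname{tr}\Sigma_J^{1/2}\ge n\sigma/2$. Apply (9) with $A=\Sigma_J^{1/2}/\sigma\preceq I$. The lower bounds in (a) fail with total probability at most $ke^{-n/64}$.

By (8), the vectors $W,\zeta_0,Z_0,\dots,Z_k$ all have squared norm at most $4n$, except with probability $(k+3)e^{-n/2}$. This gives the upper bounds in (a).

In (b) and (c), the two arguments of $B$ are independent given $(\mathcal F,J)$. Conditionally on a first argument of squared norm at most $4n$, the value is a centered Gaussian with variance at most 4. These conditions therefore add at most $2k^2n^{-25/8}+4ke^{-\kappa^2/2048}$ to the failure probability.

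Since $k\le\kappa^4/C_0$ and $\kappa^4e^{-\kappa^2/2048}$ is bounded, the last term is at most $1/8$ for a large absolute $C_0$. Apart from that term and the initial $1/4$, all terms tend to zero as $n\to\infty$, uniformly in $k\le n$. □

Let $\tau$ be the number of risky plays in a phase, and define

$$Y=\mathbf 1_{\mathcal E}\Big(\tau\,\mathbf 1\{\iota=0\}+\frac{\ell-\tau}p\,\mathbf 1\{\iota\ne0\}\Big)\in[0,\ell/p].$$

**Lemma 8** (Cost of a phase). *In every phase, $\mathbb EY\ge\ell/8$.*

*Proof of Lemma 8.* Condition on $\mathcal F$, $J$, $W$, $Z_0,\dots,Z_k$ and $(\vartheta_j)_{j\ne J}$. This fixes the menu and determines whether $\mathcal E$ holds. By Lemma 5, it leaves the law of $\iota$ unchanged. Assume that $\mathcal E$ holds.

Let $\mathbb P_i$ be the conditional law of the actions and feedback in the phase when $\iota=i$. Let $\tau_l$ count the plays of $a_l$. These laws differ only through the means (16). The chain rule for relative entropy gives

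$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac12\sum_{l=1}^k\mathbb E_0[\tau_l]\Big(\frac{\rho\sigma}4\Big)^2\big(B(Z_i,Z_l)-B(Z_0,Z_l)\big)^2.$$

By (a) and (b), for each $l$,

$$\sum_{i=1}^k\big(B(Z_i,Z_l)-B(Z_0,Z_l)\big)^2\le32n+100k\log n\le132n.$$

Hence $\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le5\ell\kappa^2\sigma^2\le k/2$. Pinsker's and Jensen's inequalities give $\frac1k\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/2$. The conditional expectation of $Y$ is therefore

$$(1-p)\,\mathbb E_0\tau+\frac1k\sum_{i=1}^k\mathbb E_i[\ell-\tau]\ \ge\ \frac\ell2\Big(1-\frac1k\sum_{i=1}^k\mathrm{TV}(\mathbb P_0,\mathbb P_i)\Big)\ \ge\ \frac\ell4.$$

Lemma 7 completes the proof. □

*Proof of Theorem 2.* We first turn the ideal process into a mixture of valid environments. If some $\|\vartheta_j\|>1/16$, replace every $\vartheta_j$ by zero and always offer only $a_0$. Otherwise follow the ideal process until a phase would break a condition of $\mathcal L$, and offer only $a_0$ from then on.

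For each value of the $\vartheta_j$, this is an environment in the sense of §3.1. By Lemma 5, it does not need access to the learner's seed. It agrees with the ideal process on $\mathcal L$.

Consider a phase on the event $\mathcal L\cap\mathcal E$. If $\iota=0$, each risky play has violation at least $\Delta/2$ by (17). If $\iota\ne0$, then $a_\iota$ is feasible by (17) and Lemma 6, so each safe play has regret $1/4$. Summing Lemma 8 over the phases gives

$$\frac T{16}\le\frac{N\ell}8\le\frac{2\mathcal V_T}\Delta+\frac{4\mathcal R_T}p+\frac Tp\,\mathbb P(\mathcal L^c).$$

The last term is at most $840n^5e^{-n/2}T$, which is below $T/32$ for large $d_0$. Thus, for every admissible $(k,c',\kappa)$,

$$\mathcal V_T\ge\frac{\kappa\sqrt{nT}}{4096}\qquad\text{or}\qquad\mathcal R_T\ge\frac{pT}{256}.\tag{18}$$

It remains to choose the parameters. Set

$$\kappa=\max\Big\{C_0^{1/4},\frac{8192\,\mathcal V_T}{\sqrt{nT}}\Big\},\quad x=\frac{\kappa^4}{C_0},\quad k=\min\{k_{\max},\lfloor x\rfloor\},\quad c'=\min\{c_{\max},\lfloor x/k\rfloor\}.$$

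If $\varepsilon_0$ is small and $d_0$ is large, then $\mathcal V_T\le\varepsilon_0d\sqrt T$ implies $\kappa^2\le n/2$. Also $\min\{k_{\max}c_{\max},x/2\}\le kc'\le x$, so (15) holds. The choice of $\kappa$ rules out the first alternative in (18). Therefore

$$\mathcal R_T\ge\frac{kc'T}{40960\,\kappa^4}=\Omega\Big(T\min\Big\{1,\frac{k_{\max}c_{\max}}{\kappa^4}\Big\}\Big).$$

Because $\binom n2\ge n^2/4\ge\kappa^4$, replacing $c_{\max}$ by $c$ does not change this minimum. Substitute the value of $\kappa$, and use $n=\Theta(d)$ and $k_{\max}=\Theta(\min\{K,d/\log d\})$. The theorem follows after decreasing $\varepsilon_0$ if necessary. □

### C.3 Proof of Corollary 1

For the lower bound, let $E=\max\{\mathcal R_T,\mathcal V_T\}$. By Theorem 2, at least one of the following holds:

$$E>\varepsilon_0d\sqrt T,\qquad E\ge\varepsilon_0T\ge\varepsilon_0d\sqrt T,\qquad E^5\ge\varepsilon_0\,c\min\{K,d/\log d\}\,d^2T^3.$$

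Each case gives the claimed lower bound.

For the upper bound, Lemma 1 gives $\tilde O(d\sqrt T)$. For the other term, take $\kappa=(\Lambda^2T/\Gamma)^{1/10}$, so that

$$\kappa\sqrt{\Gamma T}=\frac{\Lambda T}{\kappa^4}=(\Lambda\Gamma^2T^3)^{1/5}=\tilde O\Big(\big(c\min\{K,d\}\,d^2T^3\big)^{1/5}\Big).$$

If $\kappa<\Lambda^{1/4}$, this common value exceeds $T$, and every algorithm attains it up to a factor of 2. If $\kappa>\sqrt\Gamma$, it exceeds $\Gamma\sqrt T$, and Lemma 1 attains it up to logarithms. Otherwise Theorem 1 attains it up to a factor of 78. □
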